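# Iterations versus Changed Components: Limits of Unblocking in Interior Point Warmstarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Newton direction of a warmstarted interior point method blocks, Gondzio and Grothey propose to change a few components of the iterate. We ask how many iterations such changes can save if they are chosen with full knowledge of the problem. Let $D$ measure the distance between the old and the new central point. For Newton steps with a common primal and dual stepsize, we construct linear programs on which regaining feasibility with $T$ iterations and $K$ changes requires $T(T+K)=\Omega(D)$. The changes may have any size, the centering targets may be any nonnegative numbers, and no neighborhood is imposed. Conversely, for convex quadratic programs, a strategy that knows the new central point reaches its vicinity with $T+O(\log D)$ iterations and $O(D/T)$ changes. The worst case with $k$ changes per iteration is therefore $\Theta(\sqrt{D/k})$ iterations, up to an additive $O(\log D)$. The lower bound extends, up to logarithmic factors, to separate stepsizes with bounded componentwise targets. Finally, we give a linear program with $n$ variables on which a predictor-corrector method with componentwise correctors, in exact arithmetic, needs $\Omega(\sqrt n)$ Newton solves. This holds even if every component that has blocked a predictor can be overwritten at will.

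**Key words.** interior point methods, warmstart, unblocking, lower bounds

**AMS subject classifications.** 90C51, 90C05, 90C20, 90C60

## 1. Introduction

An interior point method (IPM) is usually warmstarted from a well-centered iterate of a previously solved problem. That point is infeasible for the new problem, and the Newton direction computed from it may *block*: only a short step keeps the variables positive. Yildirim and Wright [15] and Gondzio and Grothey [5] give conditions on the change of data under which the infeasibility can be absorbed quickly.

For the remaining cases, Gondzio and Grothey [6] propose *unblocking*. They treat the iterate as a parameter of the Newton system and alter it to permit a longer step. They prove that sufficiently mild blocking is removed by a small perturbation, which may involve every component. Their implementation changes only the most blocking components, by amounts derived from sensitivity analysis. This leaves open how much a better choice of components, or of their new values, could gain.

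We study this question by letting the strategy know everything and counting only its iterations $T$ and its changes $K$. The difficulty of a warmstart is measured by a scale-invariant distance $D$ between the old and new central points. The results are as follows.

(i) For convex quadratic programs, $O(D/T)$ changes suffice to return to the central path in $T+O(\log D)$ iterations, if the new central point is known (Theorem 1).

(ii) For Newton steps with a common stepsize and arbitrary nonnegative scalar targets, $T(T+K)=\Omega(D)$ is necessary in the worst case. The same bound holds with the dimension $n$ in place of $D$ (Theorem 2).

(iii) With separate primal and dual stepsizes, and componentwise targets bounded by a fixed multiple of the stored barrier parameter, $T(T+K)\log^2(2T)=\Omega(D)$ is necessary (Theorem 3).

(iv) Suppose that componentwise correctors, separate stepsizes and unbounded targets are all allowed, and that changes to blocking components are free. Then $\Omega(\sqrt{n/(K+1)})$ Newton solves can still be necessary, where $K$ counts only changes to components that have never blocked a predictor (Theorem 4).

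Earlier lower bounds for IPMs concern methods that do not overwrite their iterates. Todd and Ye [13] prove a bound of order $n^{1/3}$ for long-step primal-dual methods. Redundant Klee–Minty cubes [3] lead to a bound of $n^{1/2-\epsilon}$ for a predictor-corrector method [11]. Exponential bounds, on instances with very large data, hold for trajectories confined to a neighborhood of the central path [1, 2]. Those results treat feasible starts, so ours do not supersede them. We know of no earlier lower bound that permits arbitrary changes to part of the iterate.

On the positive side, reweighting coordinates to lengthen steps is central to [8, 9]. The recent method of [7] needs only logarithmically many matrix inversions, at the price of many coordinate updates.

Section 2 fixes the notation and section 3 defines the strategies considered. Section 4 proves (i)–(iii), section 5 proves (iv), and section 6 concludes.

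## 2. Notation and background

The *modified problem* is

$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

where $x\in\mathbb R^n$, $A$ has full row rank and $Q$ is positive semidefinite. It is a linear program (LP) if $Q=0$. Let $e$ be the vector of ones, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. At a point with $x,z>0$, the Newton direction for a target vector $\tau$ is the unique solution of

$$\begin{aligned}-Q\Delta x+A^T\Delta y+\Delta z&=c+Qx-A^Ty-z,\\ A\Delta x&=b-Ax,\\ Z\Delta x+X\Delta z&=\tau-XZe.\end{aligned} \tag{2}$$

The usual choice is $\tau=\mu^0e$ with $\mu^0\ge0$. The *Newton point* $(x^+,y^+,z^+)=(x+\Delta x,y+\Delta y,z+\Delta z)$ is the unique point that satisfies the primal and dual equality constraints together with

$$z_ix_i^++x_iz_i^+=\tau_i+x_iz_i,\qquad i=1,\dots,n. \tag{3}$$

It does not depend on $y$, which we mostly suppress.

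A *$\mu$-center* is a strictly feasible primal-dual point with $XZe=\mu e$. A *warmstart* consists of problem (1) and the $\mu$-center $(\tilde x,\tilde z)$ of an *original problem* of the same dimensions. We assume that (1) has a $\mu$-center $(\hat x,\hat z)$ and define the *distance*

$$D=\sum_{i=1}^n\Big(\frac{\hat x_i}{\tilde x_i}+\frac{\tilde x_i}{\hat x_i}-2\Big)=-\frac1\mu(\hat x-\tilde x)^T(\hat z-\tilde z). \tag{4}$$

Sums of this kind are a standard way to compare central points; see, e.g., [14]. For an LP in which only the right-hand side changes, from $\tilde b$ to $b$, we have

$$D=(b-\tilde b)^T(\hat y-\tilde y)/\mu. \tag{5}$$

A warmstart is *complete* when the iterate is primal and dual feasible and

$$\sum_i\big[(x_i/\hat x_i-1)^2+(z_i/\hat z_i-1)^2\big]\le0.01 .$$

Such an iterate satisfies $\|XZe-\mu e\|_2\le0.15\mu$, so a feasible path-following method can take over.

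## 3. Unblocking strategies

A *run* is any finite execution of the following scheme.

> **Algorithm: Newton Iteration with Unblocking**
>
> Start from $(\tilde x,\tilde z)$ and repeat:
>
> 1. Replace any of the pairs $(x_i,z_i)$ by any positive pairs. Each replacement counts as one *change*.
> 2. Choose $\mu^0\ge0$ and solve (2) with $\tau=\mu^0e$.
> 3. Take a step of any length $\alpha\in[0,1]$ that keeps $x$ and $z$ positive.

We do not restrict how the choices are made. A lower bound for all runs thus applies to randomized strategies, to strategies that use the complete sensitivity matrix of [6], and to strategies that know the solution.

It is natural to judge unblocking by the step it makes possible. Without a bound on the size of the changes, however, any stepsize below one is easy to obtain. The next lemma is an exact counterpart of the rank deficiency of the sensitivity system noted in [6, section 4.3].

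**Lemma 1.** *Let $\alpha\in[0,1)$ and $\tau\ge0$. Any pair $(x_i,z_i)$ can be replaced by a positive pair so that the Newton point is unchanged and the $i$th pair remains positive after a step of length $\alpha$.*

*Proof.* If $x_i^+,z_i^+\ge0$, no replacement is needed. Otherwise assume by symmetry that $x_i^+<0$. Then $z_i^+>0$ by (3). For large $s$, the pair

$$\Big(s,\ \frac{sz_i^+-\tau_i}{s-x_i^+}\Big)$$

is positive, satisfies (3) with the same Newton point, and has $(1-\alpha)s+\alpha x_i^+>0$. ∎

Such a replacement may create as much infeasibility as the longer step removes. We therefore count the iterations of a whole run.

All our examples are direct sums of independent *blocks*. System (2) separates over the blocks, which interact only through the choice of targets and stepsizes. A block is *untouched* if the run changes none of its pairs.

## 4. Unblocking with a limited number of changes

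### 4.1. What changes can achieve

In this subsection the target is always $\mu^0=\mu$. We measure $x_i$ in units of $\hat x_i$ and $z_i$ in units of $\hat z_i$. The new center becomes $(e,e)$, and (3) holds with $\tau_i=1$. The Newton point and the center both satisfy the equality constraints, and $Q$ is positive semidefinite. Hence

$$\sum_iP_i\ge0,\qquad P_i:=(x_i^+-1)(z_i^+-1). \tag{6}$$

For one positive pair $(x,z)$ and $0<\alpha\le1/4$, put

$$g=-(x-1)(z-1),\qquad \varepsilon=1-xz,\qquad \phi_\alpha=g+\frac{\varepsilon^2}{2\alpha},\qquad H_\alpha=\frac1{20\alpha}.$$

Since $g=(\sqrt x-\sqrt z)^2-(1-\sqrt{xz})^2\ge-\varepsilon^2$, we have

$$\phi_\alpha\ge\frac{\varepsilon^2}{4\alpha},\qquad \phi_\alpha\ge|g|. \tag{7}$$

In particular, $\phi_\alpha\le H_\alpha$ implies $\varepsilon^2\le1/5$.

**Lemma 2.** *Suppose that a pair satisfies $\phi_\alpha\le H_\alpha$ and $\psi:=(1-\alpha)\phi_\alpha-\alpha P\le H_\alpha$. After a step of length $\alpha$, the pair is positive and its value of $\phi_\alpha$ is at most $\psi$.*

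*Proof.* Let $\pi=\Delta x\Delta z$. From $z\Delta x+x\Delta z=\varepsilon$ and $xz\ge1/2$ we get $\pi\le\varepsilon^2/(4xz)\le\varepsilon^2/2$. After a step of length $a\in[0,\alpha]$,

$$g(a)=(1-a)g-aP+a(1-a)\pi,\qquad \varepsilon(a)=(1-a)\varepsilon-a^2\pi .$$

The affine function $\psi(a)=(1-a)\phi_\alpha-aP$ is at most $H_\alpha$ on $[0,\alpha]$.

If $|\varepsilon(a)|\le1/2$, then $\varepsilon(a)^2\le(1-a)^2\varepsilon^2+a^2|\pi|$. Using $a/(2\alpha)\le1-a$, we obtain

$$\phi_\alpha(a)-\psi(a)\le a(1-a)\Big(\pi+|\pi|-\frac{\varepsilon^2}{2\alpha}\Big)\le0. \tag{8}$$

Suppose that $|\varepsilon(a)|$ reaches $1/2$ for the first time at some $a\le\alpha$. The product stays positive on $[0,a]$, so the pair does too. Then (7) and (8) give $\varepsilon(a)^2\le1/5$, a contradiction. Thus the pair stays positive and (8) holds at $a=\alpha$. ∎

**Theorem 1.** *Consider a warmstart for a convex quadratic program with distance at most $D$, where $D\ge1$. For every integer $T\ge4$, some run completes it with at most $T+4\ln D+13$ iterations and at most $40D/T$ changes.*

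*Proof.* For $t\ge0$ set

$$\alpha_t=1/\max\{T-t,4\},\qquad F_0=D,\qquad F_{t+1}=(1-\alpha_t)F_t .$$

The stepsizes are nondecreasing, and $\alpha_tF_t\le D/T$. Iteration $t$, with $\alpha=\alpha_t$, proceeds as follows.

1. Reset to $(1,1)$ every pair with $\phi_\alpha>H_\alpha$.
2. Compute the Newton point, and call pair $i$ an *offender* if $\psi_i>H_\alpha$. Apply Lemma 1 to the offenders.
3. Take the step $\alpha$, which is possible by Lemmas 1 and 2. At the start of the next iteration, reset the offenders to $(1,1)$.

Let $\Phi_t$ be the sum of $\phi_{\alpha_t}$ over all pairs just before item 1. Then $\Phi_0\le D$ and $\Phi_t\ge0$. Let $k_t$ be the number of resets in item 1 plus the number of offenders.

By (6), $\sum_i\psi_i$ is at most $1-\alpha_t$ times the potential left after item 1. Each offender contributes more than $H_{\alpha_t}$ to this sum and nothing to $\Phi_{t+1}$. Each other pair contributes at most $\psi_i$ to $\Phi_{t+1}$, by Lemma 2 and because $\phi_\alpha$ is nonincreasing in $\alpha$. Therefore $\Phi_{t+1}\le(1-\alpha_t)(\Phi_t-k_tH_{\alpha_t})$, and so

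$$\frac{\Phi_{t+1}}{F_{t+1}}\le\frac{\Phi_t}{F_t}-\frac{k_tT}{20D}.$$

It follows that $\Phi_t\le F_t$ and that the number of changes is at most $2\sum_tk_t\le40D/T$.

After $T-4+\lceil4\ln(40D)\rceil$ iterations we have $\Phi_t\le1/40$ and $\alpha_t=1/4$. By (7), $0.84\le x_iz_i\le1.16$ and $x_i+z_i=1+x_iz_i+g_i\le2.185$. Hence $x_i/z_i+z_i/x_i\le4$.

Now take a full step. With $p=x^+-e$ and $q=z^+-e$, equation (3) reads $z_ip_i+x_iq_i=-g_i$. Square it, divide by $x_iz_i$, sum over $i$, and use (6) and (7):

$$\tfrac14\big(\|p\|^2+\|q\|^2\big)\le\sum_i\frac{g_i^2}{x_iz_i}\le\frac{1}{0.84\cdot1600}.$$

The full step is thus admissible and completes the warmstart. ∎

Like the existence proof in [6], this construction uses a point of the new problem that a solver does not have. Its purpose is to show that the following lower bound is sharp.

### 4.2. A matching lower bound

Index the iterations from $t=0$, and define

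$$\beta_t=\alpha_t\mu^0_t,\qquad \Lambda_t=1+\sum_{r<t}\beta_r,\qquad \theta_t=\prod_{r<t}(1-\alpha_r).$$

In an untouched block, $\theta_t$ is the fraction of the initial residual that remains. We take $\mu=1$ and denote values after a step by primes. The last equation of (2) gives

$$z_i'=z_i\Big(1-\alpha-\frac{x_i'-x_i}{x_i}\Big)+\frac{\beta}{x_i}. \tag{9}$$

We use two kinds of block. A *corner* forces some $\theta_t$ to land in a prescribed narrow interval, provided that the targets do not grow too abruptly. The *guards* enforce that proviso.

A guard of size $G\ge4$ is the problem

$$\min\ p\quad\text{s.t.}\quad p+q=G,\quad p,q\ge0 .$$

It is the same in the original and the modified problem.

**Lemma 3.** *If a guard of size $G$ is untouched and $\Lambda_t\le G/4$, then $\beta_t<3G$.*

*Proof.* The guard stays feasible, so $z_p-z_q=1$. We show by induction that $p\le\Lambda$ and $z_q\le3\Lambda/G$ as long as $\Lambda\le G/4$. Initially $p=1/z_p<1$ and $z_q=1/q\le3/G$.

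Under the induction hypothesis, $q\ge3G/4$, $p/q\le1/3$ and $z_q\le3/4$. From (9) and $z_p'-z_q'=1$,

$$p'-p=\frac{\beta(1-p/q)-\alpha p}{z_p+z_qp/q}.$$

The denominator lies in $[1,2]$, so $\beta/3\le p'\le p+\beta$. Also $z_q'\le z_q+(1+z_q)\beta/q\le z_q+3\beta/G$. This completes the induction, and $p'<G$ gives $\beta<3G$. ∎

**Lemma 4.** *Suppose that there is an untouched guard of each size $4\cdot13^r$, $0\le r<T$. Then $\beta_t\le156\Lambda_t$ for all $t<T$.*

*Proof.* Assume inductively that $\Lambda_t\le13^t$, and let $r\ge0$ be the least integer with $\Lambda_t\le13^r$. Lemma 3 gives $\beta_t<12\cdot13^r\le156\Lambda_t$. Moreover, $\Lambda_{t+1}\le13^{r+1}\le13^{t+1}$. ∎

A corner with position $a\in[1/2,3/4]$ and multiplicity $m$ has nonnegative variables $u,v,w_1,\dots,w_m$, zero costs, and constraints

$$u+w_l=1\quad(l=1,\dots,m),\qquad v-u=\begin{cases}1-a&\text{(original)},\\ -a&\text{(modified)}.\end{cases}$$

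The repeated constraint presses the central point against the boundary, a device taken from [3].

In an untouched corner, symmetry keeps all $w_l$ equal to one value $w$, with one dual slack $z_w$. At iterate $t$,

$$u+w=1,\qquad z_u+z_v=mz_w,\qquad d:=v-u=\theta_t-a. \tag{10}$$

**Lemma 5.** *Let $R=40000$ and $m\ge4R$. Consider a run of $T$ iterations with $\beta_t\le156\Lambda_t$ for all $t<T$, and an untouched corner. If $|\theta_t-a|\ge R/m$ for $t=1,\dots,T$, then $\theta_T>a$.*

*Proof.* Put $U=mu$ and $W=vz_v/z_w$. We prove by induction that

$$d\ge\frac Rm,\qquad z_w\ge\frac{\theta\Lambda}{2},\qquad \theta W\le4,\qquad U\le2000\exp\Big(\frac{11}{md}\Big). \tag{11}$$

At the start, $d\ge1/4$, $z_w=1/w\ge1$ and $W=w\le1$. Also $1/u+1/v=m/w$ with $v>u$, so $U\le2$.

Assume (11) before a step. Let

$$\delta=u'-u,\qquad \eta=d-d'\ge0,\qquad \nu=\frac{\beta}{z_w},\qquad \rho=\frac{z_v}{mz_w}=\frac W{mv}.$$

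Since $\theta>1/2$ and $v>d$, we have

$$\nu\le624,\qquad W\le8,\qquad \rho\le\tfrac14,\qquad U\le4000,\qquad u\le d/10\le1/20.$$

Substituting (9) into $z_u'+z_v'=mz_w'$ gives

$$m\delta=\frac{\nu\,(1+u/v-U/w)+\eta\rho U/v}{1-\rho+\rho u/v+u/w}. \tag{12}$$

The denominator is at least $3/4$. The first term of the numerator is at most $2\nu$, and it is nonpositive when $U\ge2$. Since $2+3\nu<2000$, we obtain

$$\delta\ge-\frac\nu2,\qquad U'\le\max\{U,2000\}\Big(1+\frac{11\eta}{md^2}\Big). \tag{13}$$

The second inequality and $md\ge R$ yield $u'\le(d+\eta)/10$. Positivity of $v'$ means $\eta<d+u'$. Together these give $\eta<11d/9$, hence $u'<d$ and, by (13), $U'<R$. Therefore

$$d'>-u'>-R/m.$$

The hypothesis of the lemma now forces $d'\ge R/m$, which is the first inequality of (11).

The fourth follows from (13) and $\eta/d^2\le1/d'-1/d$. For the second, (9) and (13) give

$$z_w'=z_w\Big(1-\alpha+\frac{\delta+\nu}{w}\Big)\ge z_w\Big(1-\alpha+\frac\nu2\Big)\ge\frac{\theta'\Lambda+\beta}{2}\ge\frac{\theta'\Lambda'}2 .$$

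For the third, let $\chi=(v'-v)/v$. Then $|\chi|<1$, because $v'>0$ and $\delta<u'<v$. By (9),

$$\frac{v'z_v'}{z_w}=W(1+\chi)(1-\alpha-\chi)+\nu(1+\chi)\le W+2\nu .$$

Here $\alpha<1$, since $\theta'>a$. Consequently

$$W'\le\frac{W+2\nu}{1-\alpha+\nu/2}\le\max\Big\{\frac W{1-\alpha},\,4\Big\},$$

and $\theta'W'\le4$. ∎

The main lower bound follows by staggering the corners.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $T\ge1$ and $K\ge0$ there is an LP warmstart, in which only $b$ changes, with*

$$n\le C\,T(T+K),\qquad D\le C\,T(T+K),$$

*such that every run with at most $T$ iterations and at most $K$ changes ends with*

$$\|b-Ax\|_\infty>\tfrac12\|b-A\tilde x\|_\infty .$$

*Proof.* Let $B=2(T+K)+1$ and $m=16RT$. Take $B$ corners of multiplicity $m$ at the positions

$$a_j=\frac12+\frac{j}{4B},\qquad j=1,\dots,B.$$

Add $K+1$ guards of each size $4\cdot13^r$, $0\le r<T$. Then $n=B(m+2)+2T(K+1)$.

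By (5), the guards contribute nothing to $D$, and a corner contributes $\hat z_v-\tilde z_v\le m/\hat w$. At the new center $\hat v<\hat u$, so $m/\hat w\le2/\hat v$ and hence $\hat v\le\hat w$. As $\hat v+\hat w=1-a\ge1/4$, we get $\hat w\ge1/8$. Thus $D\le8Bm$, and $C=2\cdot10^7$ suffices.

Consider a run, padded to $T$ iterations by steps of length zero. One guard of each size is untouched, so Lemma 4 applies. Each of $\theta_1,\dots,\theta_T$ is at distance less than $R/m$ from at most $1+8BR/m$ of the positions. The number of corners that are touched or approached in this way is at most

$$K+T+B/2<B.$$

Lemma 5 applies to any remaining corner. Its last constraint has residual $\theta_T>1/2$ in absolute value, whereas $\|b-A\tilde x\|_\infty=1$. ∎

The large guard sizes need not appear in the data. Subtracting from each guard equation 13 times an equation of the preceding size removes them, and row operations do not affect $(\Delta x,\Delta z)$.

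**Corollary 1.** *Let $D\ge2$, and allow at most $k\ge1$ changes per iteration. In the worst case over warmstarts of distance at most $D$, the shortest completing run has $\Omega(\sqrt{D/k})$ and $O(\sqrt{D/k}+\log D)$ iterations.*

*Proof.* For the lower bound, use Theorem 2 with $T=\lfloor\sqrt{D/(2Ck)}\rfloor$ and $K=kT$. If this $T$ is zero, any infeasible start needs one iteration.

For the upper bound, use Theorem 1 with $T=\max\{4,\lceil\sqrt{D/k}\rceil\}$. Where more than $k$ changes are due, spread them over extra iterations with $\alpha=0$. This adds at most $40D/(kT)$ iterations. ∎

### 4.3. Separate primal and dual stepsizes

The algorithm of [6] moves $x$ and $z$ by different stepsizes $\alpha_p,\alpha_d\in[0,1]$. Lemma 5 does not cover this, because dual steps can build up $z_v$ while the primal iterate waits before a corner. We therefore use primal and dual corners together. An averaging argument shows that neither side can prepare all the corners of the other.

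For $M\ge1$, an *$M$-run* is a run in which the two stepsizes may differ and each target may be any vector $\tau\in[0,M\mu]^n$.

**Theorem 3.** *For all $M\ge1$ and all integers $T\ge1$, $K\ge0$, there is an LP warmstart with*

$$n=O\big((T+K)\log(2T)\big),\qquad D=O\big(M\,T(T+K)\log^2(2T)\big),$$

*on which no $M$-run with at most $T$ iterations and at most $K$ changes attains either primal or dual feasibility.*

*Proof.* Set

$$\ell=\lceil7(\ln T+8)\rceil,\quad B=(T+K)\ell,\quad \omega=\frac1{T\ell},\quad \bar\mu=10^{-6}\omega,\quad \mu=\frac{\bar\mu}M .$$

Note that $B\omega\ge1$. For each $a=\exp(-j/B)$, $j=1,\dots,B$, take a primal block and a dual block,

$$\min\{\tfrac12(u+v):v-u=d,\ u,v\ge0\},\qquad \min\{d\,v:u+v=1,\ u,v\ge0\}.$$

In both, $d=1-a$ in the original problem and $d=-a$ in the modified one.

The equality constraints of a primal block are $v-u=d$ and $z_u+z_v=1$. Those of a dual block are obtained by exchanging $x$ and $z$, an exchange that preserves (3). By (4), each block contributes at most $1/\mu$ to $D$. Thus $n=4B$ and $D\le2B/\mu$, as required.

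Consider an $M$-run, padded to $T$ iterations, and let

$$s_t=-\sum_{i<t}\ln(1-\alpha_{p,i}),\qquad r_t=-\sum_{i<t}\ln(1-\alpha_{d,i}),$$

with the value $+\infty$ allowed. Some block of each type is untouched, so it suffices to prove $s_T,r_T\le1$. Suppose not, and let $t_1$ be the last index with $s_{t_1},r_{t_1}\le1$. By symmetry assume $s_{t_1+1}>1$. We have $\sum_{t<t_1}\alpha_{d,t}\le r_{t_1}\le1$.

*Choice of a block.* Call $j$ *good* if its primal block is untouched and $\sigma_t:=j/B-s_t$ satisfies $|\sigma_t|\ge\omega$ for $t=0,\dots,T$. At most $K+3(T+1)B\omega\le7B/\ell$ indices are not good. For good $j$ put

$$\Psi_j=\ln\Big(1+\frac1{\sigma_0}\Big)+\sum_{t<t_1,\ \sigma_t>0}\ln\Big(1+\frac{\alpha_{d,t}}{\sigma_t}\Big).$$

For fixed $t$, the positive values of $\sigma_t$ at good indices lie in $[\omega,1]$ and are at least $1/B$ apart. For $0<\alpha\le1$, the sum of $\ln(1+\alpha/\sigma_t)$ over these indices is therefore at most

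$$\frac\alpha\omega+B\int_0^1\ln\Big(1+\frac\alpha\sigma\Big)\,d\sigma\le B\alpha\Big(3+\ln\frac1\alpha\Big).$$

Since $\alpha\ln(1/\alpha)\le\alpha\ln T+1/T$, we get $\sum_{j\text{ good}}\Psi_j\le B(\ln T+7)$. By the choice of $\ell$, some good $j$ has $\Psi_j\le\ln T+8$. Fix its primal block, and let $t_2\le t_1$ be the last index with $\sigma_{t_2}>0$.

*The dual slack stays small.* At iterate $t$ we have $v-u=a(\exp(\sigma_t)-1)$, with $a>1/3$. Hence $v\ge a\sigma_t$ for $t\le t_2$. The Newton equations give

$$\Delta z_v=\frac{a+\tau_v/z_v-\tau_u/z_u}{v/z_v+u/z_u},\qquad u^+=\frac{\tau_u+u\,\Delta z_v}{z_u}. \tag{14}$$

With $\zeta=z_v+\bar\mu/a$, it follows that $\Delta z_v\le\zeta/\sigma_t$, and so $\zeta_{t+1}\le\zeta_t(1+\alpha_{d,t}/\sigma_t)$. Also $\zeta_0\le3\bar\mu(1+1/\sigma_0)$. Thus, for $t\le t_2$,

$$\zeta_t\le3\bar\mu\exp(\Psi_j)\le9000\,T\bar\mu\le\frac1{20\ell}.$$

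*The corner cannot be passed.* For $t\le t_2$ we now have $z_u\ge1/2$. Hence $u_0\le2\bar\mu$, and (14) gives

$$u_{t+1}\le\max\{u_t,2\bar\mu\}\Big(1+\frac{\alpha_{p,t}}{10\,\ell\,\sigma_t}\Big). \tag{15}$$

Because $\alpha_{p,t}\le\sigma_t-\sigma_{t+1}$, we have $\sum_{t<t_2}\alpha_{p,t}/\sigma_t\le\ln(1/\omega)\le2\ell$. Therefore $u_{t_2}\le3\bar\mu$.

Write $v-u=-\lambda$ at iterate $t_2+1$. Since $\sigma_{t_2+1}\le-\omega$, we have $\lambda\ge\omega/6$. The step that leads there satisfies

$$\alpha_{p,t_2}=1-\exp(-\sigma_{t_2})+\lambda\exp(s_{t_2})\le\sigma_{t_2}+3\lambda .$$

By (15),

$$u_{t_2+1}\le3\bar\mu\,(2+3\lambda/\omega)\le45\,\bar\mu\lambda/\omega<\lambda .$$

Thus $v_{t_2+1}<0$, a contradiction. ∎

## 5. Unblocking the blocking components

The heuristic of [6] may change a fixed fraction of the components, and it works inside a predictor-corrector method. The lower bounds of section 4 do not constrain it. We now show that there is a separate limitation, which comes from selecting the components that block.

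A *predictor-corrector run* starts at $(\tilde x,\tilde z)$ and performs the following operations in any order, in exact arithmetic.

(i) *Predictor.* Solve (2) with $\tau=\mu^0e$, $\mu^0\ge0$. Every component with $x_i^+<0$ or $z_i^+<0$ becomes permanently *flagged*.

(ii) *Corrector.* Solve (2) with $\tau_i$ given by a function of the present and past values of $x_i,z_i$ and of the $i$th entries of earlier targets and directions. The function may be chosen freely each time, but it is the same for all $i$.

(iii) *Step.* Add to $x$ any linear combination of the computed vectors $\Delta x$, and to $z$ any linear combination of the computed vectors $\Delta z$, preserving positivity.

(iv) *Change.* Replace a pair by any positive pair. The change is *counted* only if the component is not flagged.

Operations (i) and (ii) are called *solves*. Operation (ii) includes Mehrotra's corrector [10] and multiple centrality correctors [4]. Sensitivity computations used to select changes are free. Provided that it leaves nonblocking components alone, the unblocking method of [6] with a bounded number of correctors is therefore a run of this kind, with a bounded number of solves per iteration.

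Our example admits progress by only one layer per solve. This principle is familiar from lower bounds for first-order methods [12]. Here it has to be arranged for Newton systems, whose solutions ordinarily couple all the variables.

Let $\Pi=I-ee^T/m\in\mathbb R^{m\times m}$. A *chain* has layers $(p_j,q_j)\in\mathbb R^m_+\times\mathbb R^m_+$, $j=1,\dots,N$, unit costs, and constraints

$$p_1-q_1=b_1,\qquad p_{j+1}-q_{j+1}=\Pi(p_j+q_j)\quad(1\le j<N). \tag{16}$$

In the original problem $b_1=0$, and the $1$-center is $x=z=e$, $y=0$. In the modified problem $b_1=\delta e_1$, where $e_1$ is the first unit vector.

**Lemma 6.** *Suppose that no counted change is made in a chain. After $t$ solves, all primal variables in its layers $j>t$ are equal, their dual slacks equal $1$, and none of them is flagged.*

*Proof.* We add to the induction hypothesis that these components have identical histories, with $\Delta z_i=0$ in every solve so far. The hypothesis holds at the start. It is preserved by steps and by changes to flagged components.

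Consider solve $t+1$, where we may assume $t+1<N$. On the layers $j>t$ we have $x_i=\xi$, $z_i=1$ and $\tau_i=\tau_*$, for some common numbers $\xi$ and $\tau_*$. There (3) reads

$$x_i^+=\tau_*+\xi(1-z_i^+). \tag{17}$$

The dual constraints of the chain, with $y_{N+1}=0$, are

$$z_{p_j}=e-y_j+\Pi y_{j+1},\qquad z_{q_j}=e+y_j+\Pi y_{j+1}.$$

Take the Newton point of the chain truncated to its first $t+1$ layers. In the last of these layers, $z_p^++z_q^+=2e$. By (17), $p_{t+1}^++q_{t+1}^+=2\tau_*e$, and $\Pi$ annihilates this vector.

Extend the point by $x_i^+=\tau_*$, $z_i^+=1$ and $y_j^+=0$ on the layers $j>t+1$. The result satisfies (3) and all equality constraints of the full chain, so it is the Newton point. The layers $j>t+1$ thus receive identical directions with $\Delta z_i=0$. In a predictor $\tau_*\ge0$, so none of their components is flagged. ∎

**Theorem 4.** *For all integers $S\ge1$ and $K\ge0$ there is an LP warmstart with $\mu=1$, in which only $b$ changes, with*

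$$n=16(2K+1)(S+1)^2,\qquad D\le2n,$$

*and with optimal value at most $2n$, that has the following property. Every predictor-corrector run with at most $S$ solves and at most $K$ counted changes ends with*

$$\frac{\|b-Ax\|_1}{\|b\|_1}+\frac{c^Tx}{8n}>\frac12 . \tag{18}$$

*In particular, a primal feasible final iterate has more than twice the optimal cost, and the warmstart is not complete.*

*Proof.* Take $2K+1$ chains with $N=S+1$, $m=8N$ and $\delta=16N$.

To bound the optimal value, let $p_j$ and $q_j$ be the positive and negative parts of

$$f_1=\delta e_1,\qquad f_j=\delta(1-2/m)^{j-2}\,\Pi e_1\quad(j\ge2).$$

With absolute values taken componentwise, $\Pi|\Pi e_1|=(1-2/m)\Pi e_1$. This point therefore satisfies (16), at a cost of at most $2N\delta$ per chain. The optimal value is at most $2N\delta(2K+1)=2n$. Adding $e$ gives a strictly feasible point, so the new center exists. By (5) and weak duality, $D=b^T\hat y\le2n$.

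At least $K+1$ chains receive no counted change. Fix one. By Lemma 6, $p_N=q_N$ at the end of the run. Let $\gamma_j$ be the first entry of $p_j-q_j$, let $C_j=e^T(p_j+q_j)$, and let $\varrho_j$ be the absolute residual in the first row of the $j$th group of constraints. Since the variables are nonnegative,

$$\gamma_1\ge\delta-\varrho_1,\qquad \gamma_{j+1}\ge\gamma_j-C_j/m-\varrho_{j+1}.$$

As $\gamma_N=0$, we get $\sum_j\varrho_j+\sum_jC_j/m\ge\delta$. Summing over these chains,

$$\|b-Ax\|_1+c^Tx/m\ge(K+1)\delta>\tfrac12\|b\|_1 .$$

Since $m\|b\|_1=8n$, this is (18).

A primal feasible final iterate thus has $c^Tx>4n$. A complete warmstart would have $c^Tx\le2n+x^Tz\le3.21n$. ∎

For $K=0$ the two problems differ in a single entry of $b$. On this instance, Theorem 1 gives a run with $O(n^{1/4})$ iterations and $O(n^{3/4})$ changes. A predictor-corrector run that changes only blocking components needs at least $\sqrt n/4$ solves, however often it changes them and whatever values it assigns.

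## 6. Conclusions

We have identified two limits on unblocking. The first concerns the number of changes. For Newton steps with a common stepsize, $k$ ideal changes per iteration give a worst case of $\Theta(\sqrt{D/k})$ iterations, up to an additive logarithm. With bounded targets, separate stepsizes improve this by at most a logarithmic factor. The second limit concerns the selection of components. On a suitable LP, no rule for changing the blocking components brings a predictor-corrector run below order $\sqrt n$ solves.

These are worst-case statements, and the constants of Theorems 2 and 3 are large. They do not conflict with the savings observed on test problems in [6]. One gap remains. With correctors and $k$ freely placed changes per solve, Theorem 4 gives $\Omega((D/k)^{1/3})$ solves, against an upper bound of $O(\sqrt{D/k}+\log D)$. We have not determined the correct exponent in that model.

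## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[3] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[4] J. Gondzio, *Multiple centrality corrections in a primal-dual method for linear programming*, Comput. Optim. Appl., 6 (1996), pp. 137–156.

[5] J. Gondzio and A. Grothey, *Reoptimization with the primal-dual interior point method*, SIAM J. Optim., 13 (2003), pp. 842–864.

[6] J. Gondzio and A. Grothey, *A new unblocking technique to warmstart interior point methods based on sensitivity analysis*, SIAM J. Optim., 19 (2008), pp. 1184–1210.

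[7] S. Jiang, R. Kyng, and G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

[8] Y. T. Lee and A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033, 2019.

[9] A. Mądry, *Navigating central path with electrical flows: From flows to matchings, and back*, in Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 253–262.

[10] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM J. Optim., 2 (1992), pp. 575–601.

[11] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, Optimization Online, 2014.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

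[14] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[15] E. A. Yildirim and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM J. Optim., 12 (2002), pp. 782–810.
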